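\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\gl}{\gamma_{\rm lin}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Sym}{\mathrm{Sym}}

\title{The Exact Price of Linear Decisions in Deterministic Team Problems with Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax linear quadratic teams in which the decisions of some players enter the measurements of others. Gattami showed that linear decisions are optimal when the value $\gamma^\star$ of the game lies below a threshold $\bar\gamma$ set by the weight on the decisions. We remove this restriction for all sequential teams. If the longest signaling path has $h$ links, then linear decisions are optimal up to the factor $\max\{1,\gamma^\star/\bar\gamma\}^h$, and a linear matrix inequality yields decisions that come arbitrarily close to this guarantee. The factor is sharp for every $h$ and every bound on $\gamma^\star/\bar\gamma$, in two senses: nonlinear decisions can outperform linear ones by any smaller factor, and guaranteeing any smaller factor is NP-hard. The upper bound also covers correlated and singular measurement noise, as long as no signaling channel is noiseless.
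\end{abstract}

\section*{Notation}
\begin{tabular}{ll}
$\mathcal{C}$ & All maps $\mu(y)=(\mu_1(y_1),\dots,\mu_N(y_N))$, $\mu_i:\mathbb{R}^{p_i}\to\mathbb{R}^{m_i}$.\\
$\mathbb{K}$ & Matrices $\mathrm{diag}(K_1,\dots,K_N)$, $K_i\in\mathbb{R}^{m_i\times p_i}$.\\
$A_i$, $A_{ij}$ & Block row $i$ and block $(i,j)$ of $A$.\\
$A^\dagger$ & Moore--Penrose inverse.\\
$\succeq$, $\succ$ & Semidefinite and definite matrix orders.\\
$\|\cdot\|$ & Euclidean norm of a vector or tensor, operator norm of a matrix.\\
$\mathbf{1}_i$ & Standard basis vector number $i$.\\
$\Sym^k$ & Symmetric tensors of order $k$ over $\mathbb{R}^n$.\\
$T[\theta]$ & Contraction of one index of $T\in\Sym^k$ with $\theta\in\mathbb{R}^n$.\\
$\mathbf{Tr}$, $\mathbf{E}$ & Trace and expectation.
\end{tabular}

\section{Introduction}

In a team problem, several players share one cost, but each must act on its own measurement of the state of nature. Radner \cite{radner} proved that linear decisions are optimal if the cost is convex and quadratic, nature is Gaussian, and no decision affects a measurement. Ho and Chu \cite{hochu} extended this to partially nested information. Witsenhausen \cite{wit} showed that the conclusion can fail once a player is able to signal to another through its decision. See \cite{luli} for recent work on when linear decisions remain optimal in his example.

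The deterministic problem, where the team minimizes the worst ratio of cost to disturbance energy, has appeared to be better behaved. Rotkowitz \cite{rot} proved that linear decisions are optimal for this version of Witsenhausen's example. Gattami, Bernhardsson and Rantzer \cite{gbr} proved the same for any number of players without signaling. The work closest to ours is that of Gattami \cite{gattami}, who considered the measurements $y=Du+Ew+v$. By a change of variables that reduces the problem to \cite{gbr}, he showed that linear decisions are optimal, and are given by a linear matrix inequality (LMI), when the value $\gamma^\star$ is below
$$
\bar\gamma=\inf_{Du\ne0}\frac{u^TQ_{uu}u}{\|Du\|^2},
$$
where $Q_{uu}$ is the weight on the decisions. This gives no information when $\gamma^\star>\bar\gamma$, which is the case where signaling is cheap. He also asked about measurements with a general noise term $Fv$.

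Other work concerns different questions. The paper \cite{gattami15} considers additional quadratic constraints for static and partially nested teams. Grover and Sahai \cite{gs} found an unbounded advantage for nonlinear decisions against an adversary, but for bounded noise and an unnormalized cost, and they contrast this with the ratio criterion used here. Convex relaxations that give computable lower bounds under nonclassical information appear in \cite{linbitar}. Hardness results for discrete teams and for structured stabilization are given in \cite{pt,bt}.

We will determine how much linear decisions can lose under the ratio criterion, on both sides of the threshold $\bar\gamma$.

\section{Main Results}

Let $\gl$ be the best value achieved by linear decisions, and let $h$ be the number of links in the longest signaling path. Theorem~\ref{upper} states that
\begin{equation}\label{main}
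\gamma^\star\le\gl\le\gamma^\star\max\Big\{1,\frac{\gamma^\star}{\bar\gamma}\Big\}^{h},
\end{equation}
and gives an LMI for computing the decisions. The bound depends neither on the number of players nor on the dimensions. For $\gamma^\star<\bar\gamma$ and $F=I$, it is the theorem of \cite{gattami}.

Theorem~\ref{sharp} states that the supremum of $\gl/\gamma^\star$ over teams with $\gamma^\star\le\kappa\bar\gamma$ is exactly $\kappa^h$, for every $\kappa>1$ and $h\geq 1$. Theorem~\ref{hard} states that no polynomial time algorithm guarantees a smaller factor on this class, unless $\mathrm{P}=\mathrm{NP}$. Both hold in the original model of \cite{gattami}. In particular, if $\bar\gamma$ is replaced by $(1+\epsilon)\bar\gamma$ in the hypothesis of \cite{gattami}, then both the optimality of linear decisions and tractability are lost, however small $\epsilon>0$ is.

\section{Deterministic Team Problems with Arbitrary Signaling Strength}

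The players and nature are connected by
\begin{equation}\label{loop}
y=Du+Ew+Fv,\qquad u=\mu(y),\qquad \mu\in\mathcal{C}.
\end{equation}
The cost is a positive semidefinite quadratic form
$$
L(w,u)=w^TQ_{ww}w+2u^TQ_{uw}w+u^TQ_{uu}u,\qquad Q_{uu}\succ0 .
$$
Let $J(\mu)$ be the least $\gamma\ge0$ such that
$$
L(w,u)\le\gamma(\|w\|^2+\|v\|^2)\quad\text{for all solutions of (\ref{loop})},
$$
with $J(\mu)=\infty$ if there is no such $\gamma$. Set
$$
\gamma^\star=\inf_{\mu\in\mathcal{C}}J(\mu),\qquad \gl=\inf_{K\in\mathbb{K}}J(K).
$$
Both numbers are at most $J(0)=\|Q_{ww}\|$. For $F=I$, this is the game of \cite{gattami}. A linear decision with $J(K)<\infty$ gives a well-posed loop, because a nonzero solution of $u=KDu$ would have positive cost at zero disturbance.

\begin{ass}\label{range}
The range of $D$ is contained in the range of $F$.
\end{ass}

This says that no signaling channel is noiseless. It always holds for $F=I$, and Example~\ref{channel} shows that it cannot be omitted. Put
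$$
H=F^\dagger D,\qquad \bar\gamma=\inf_{Hu\ne0}\frac{u^TQ_{uu}u}{\|Hu\|^2}\in(0,\infty],
$$
so that $D=FH$. Adapting the substitution of \cite{gattami}, let $s=v+Hu$, $x=(w,s)$ and $C=[\,E\ \ F\,]$. Then $y=Cx$, and the solutions of (\ref{loop}) are exactly
\begin{equation}\label{static}
u=\mu(Cx),\qquad v=s-Hu,\qquad x=(w,s)\text{ arbitrary}.
\end{equation}

The \emph{signaling graph} has an edge $j\to i$ whenever $D_{ij}\ne0$. The \emph{depth} $h$ is the number of edges in its longest directed path, with $h=\infty$ if it has a cycle. Thus $h<\infty$ means that the team is sequential, and then (\ref{loop}) has exactly one solution for each $(w,v)$. In that case, the \emph{layer} of a player is the length of the longest path ending at that player. Let $F^{(l)}$ and $D^{(l)}$ consist of the rows of $F$ and $D$ that belong to layers $0,\dots,l$, and define the orthogonal projections
$$
P_l=(F^{(l)})^\dagger F^{(l)}\quad(0\le l<h),\qquad P_h=I .
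$$

For $\gamma>0$ and $0<\beta<\bar\gamma$, let
$$
\kappa=\max\{1,\gamma/\beta\},\qquad \alpha_l=(\kappa-1)\kappa^{h-l},\qquad \tilde u=u+Q_{uu}^{-1}Q_{uw}w,
$$
and
\begin{equation}\label{psi}
\begin{aligned}
\Psi(w,v,u)={}&L(w,u)-\gamma(\|w\|^2+\|v\|^2)\\
&+\sum_{l=1}^h\alpha_l\Big(\beta\|P_lH\tilde u\|^2-\gamma\|w\|^2-\gamma\|P_{l-1}v\|^2\Big).
\end{aligned}
\end{equation}
When $h=\infty$ we only use $\gamma\le\beta$. The sum is then omitted, and $1^\infty$ is read as $1$. Finally, define the matrices $R_{xx}$, $R_{ux}$ and $R_{uu}$, the first and last symmetric, by
$$
R(x,u):=\Psi(w,s-Hu,u)=x^TR_{xx}x+2u^TR_{ux}x+u^TR_{uu}u .
$$

\begin{thm}\label{upper}
Suppose that Assumption~\ref{range} holds, and that $h<\infty$ or $\gamma^\star<\bar\gamma$.
\begin{itemize}
\item[($i$)] The value $\gl$ is attained and satisfies (\ref{main}).
\item[($ii$)] Let $\gamma>0$ and $0<\beta<\bar\gamma$, with $\gamma\le\beta$ if $h=\infty$. Then $R_{uu}\succ0$. The LMI
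\begin{equation}\label{lmi}
K\in\mathbb{K},\qquad
\begin{bmatrix}
R_{xx}+R_{ux}^TKC+C^TK^TR_{ux}&C^TK^T\\ KC&-R_{uu}^{-1}
\end{bmatrix}\preceq0
\end{equation}
is feasible whenever $\gamma>\gamma^\star$, and every solution satisfies $J(K)\le\gamma\max\{1,\gamma/\beta\}^h$.
\end{itemize}
\end{thm}

For $\gamma>\bar\gamma$, the first line of (\ref{psi}) is not convex in $u$ after the substitution (\ref{static}). The idea is that causality forces each term of the sum to be nonpositive, and that the weights $\alpha_l$ restore convexity.

We need two lemmas. The first is the static result of \cite{gbr}. We include a proof, based on Radner's Gaussian argument, to make clear that $\mu$ needs no regularity.

\begin{lem}\label{gbrlem}
Let $R(x,u)$ be any quadratic form with $R_{uu}\succ0$. If some $\mu\in\mathcal{C}$ satisfies $R(x,\mu(Cx))\le0$ for all $x$, then some $K\in\mathbb{K}$ satisfies $R(x,KCx)\le0$ for all $x$.
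\end{lem}

\begin{IEEEproof}
Let $S(K)$ be the symmetric matrix of the form $x\mapsto R(x,KCx)$. Its largest eigenvalue is a coercive function of $KC$, and so has a minimum over $\mathbb{K}$. Suppose that this minimum is positive. The function $\mathbf{Tr}[XS(K)]$ is convex in $K$ and linear in $X$. The minimax theorem on the compact set $\{X\succeq0:\mathbf{Tr}X=1\}$ gives an $X$ with $\inf_K\mathbf{Tr}[XS(K)]>0$. Let $K$ attain this infimum of a convex quadratic function.

Put $x=X^{1/2}\xi$ with $\xi$ standard Gaussian, $r=R_{ux}x+R_{uu}KCx$ and $\nu=\mu(Cx)-KCx$. The hypotheses imply that $\nu$ grows at most linearly. Stationarity in $K_i$ gives $\E r_i(C_ix)^T=0$. Hence each entry of $r_i$ has the form $q^T\xi$ with $C_iX^{1/2}q=0$, and $\nu_i$ is unchanged when $\xi$ is translated along $q$. Therefore $\E r^T\nu=0$, and
$$
0\ge\E R(x,\mu(Cx))=\mathbf{Tr}[XS(K)]+\E\nu^TR_{uu}\nu>0,
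$$
a contradiction.

If $\mu$ is not measurable, interpret $\mathbf{E}$ as follows. Let $\varphi$ be the standard Gaussian density on $\mathbb{R}^n$, where $n=\dim x$. Let $\mathfrak m$ be a translation invariant mean on all bounded functions on the abelian group $\mathbb{R}^n/\mathbb{Z}^n$. For $f$ of polynomial growth, set $\E f=\mathfrak m\big(\sum_{j\in\mathbb{Z}^n}(f\varphi)(\cdot+j)\big)$. This functional is linear and positive, and it is the Gaussian expectation on polynomials. If $f$ is invariant along $q$, then replacing $\varphi$ by $\varphi(\cdot+tq)$ does not change the value. The difference quotients of the sum at $t=0$ converge uniformly, so $\E[f\,q^T\xi]=0$. These are the only properties used above.
\end{IEEEproof}

Write $u^{\le l}$ for $u$ with the decisions of all layers above $l$ set to zero, so that $u^{\le-1}=0$.

\begin{lem}\label{causal}
Let $h<\infty$ and $0\le l\le h$. For every $\mu\in\mathcal C$, the part $u^{\le l}$ of the solution of (\ref{loop}) is unchanged when $v$ is replaced by $P_lv$. Moreover, $P_lHu=P_lHu^{\le l-1}$ for every vector $u$.
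\end{lem}

\begin{IEEEproof}
The equations of layers $0,\dots,l$ involve no later decision, and they contain $v$ only through $F^{(l)}v=F^{(l)}P_lv$. This proves the first claim. Next, $P_lH=(F^{(l)})^\dagger D^{(l)}$. This follows from $FH=D$ if $l<h$, and is the definition of $H$ if $l=h$. The nonzero columns of $D^{(l)}$ belong to layers below $l$, which proves the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
($ii$) We first compute $R_{uu}$. At $x=0$ we have $w=0$, $\tilde u=u$ and $v=-Hu$. Suppose that $\gamma>\beta$, and put $\pi_l=\|P_lHu\|^2$. Then $\pi_0=0$ by Lemma~\ref{causal}, and $\gamma\alpha_l=\beta\alpha_{l-1}$. The sum in (\ref{psi}) therefore equals
$$
\beta\sum_{l=1}^h(\alpha_l\pi_l-\alpha_{l-1}\pi_{l-1})=\beta\alpha_h\pi_h=(\gamma-\beta)\|Hu\|^2 .
$$
For $\gamma\le\beta$ the sum vanishes. In both cases,
$$
R_{uu}=Q_{uu}-\min\{\gamma,\beta\}H^TH\succ0 .
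$$
By a Schur complement and (\ref{static}), the LMI (\ref{lmi}) holds if and only if $\Psi\le0$ on all solutions of (\ref{loop}) with $\mu=K$.

Let $\gamma>\gamma^\star$, and choose $\mu$ with $J(\mu)\le\gamma$. Since $L$ is positive semidefinite, completing the square gives
$$
L(w,u)\ge\tilde u^TQ_{uu}\tilde u\ge\beta\|H\tilde u\|^2 .
$$
Suppose that $h<\infty$ and $1\le l\le h$. By Lemma~\ref{causal}, the disturbances $(w,v)$ and $(w,P_{l-1}v)$ produce the same value of $P_lH\tilde u$. Applying $J(\mu)\le\gamma$ to the second of them gives
$$
\beta\|P_lH\tilde u\|^2\le\gamma(\|w\|^2+\|P_{l-1}v\|^2).
$$
Thus the first line of (\ref{psi}) and every term of the sum are nonpositive on solutions of (\ref{loop}). Hence $R(x,\mu(Cx))\le0$ for all $x$, and Lemma~\ref{gbrlem} shows that (\ref{lmi}) is feasible.

Now let $K$ be any solution of (\ref{lmi}). In the inequality $\Psi\le0$, drop the terms $\alpha_l\beta\|P_lH\tilde u\|^2\geq 0$, and use $\|P_{l-1}v\|\le\|v\|$ and $1+\sum_{l=1}^h\alpha_l=\kappa^h$. This gives $L(w,u)\le\gamma\kappa^h(\|w\|^2+\|v\|^2)$.

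($i$) Letting $\gamma\downarrow\gamma^\star$ and $\beta\uparrow\bar\gamma$ in ($ii$) gives (\ref{main}). By (\ref{static}), the condition $J(K)\le\gamma$ means that
\begin{equation}\label{test}
L(w,KCx)\le\gamma(\|w\|^2+\|s-HKCx\|^2)\quad\text{for all }x .
\end{equation}
This condition is closed in $(KC,\gamma)$, and the matrices $KC$ form a subspace. For attainment, it suffices to show that (\ref{test}) bounds $KC$ for some $\gamma>\gl$.

If $h=\infty$, then $\gl=\gamma^\star<\bar\gamma$. We may take $\gamma<\bar\gamma$, and the bound follows from $Q_{uu}-\gamma H^TH\succ0$. If $h<\infty$, then $J(K)\le\gamma$ gives $\|u\|\le c(\|w\|+\|v\|)$, with $c$ depending only on $L$ and $\gamma$. By Lemma~\ref{causal},
$$
\|u^{\le l}\|\le c(\|w\|+\|P_lv\|)\le c\big(\|w\|+\|s\|+\|H\|\,\|u^{\le l-1}\|\big).
$$
Induction on $l$ bounds $\|KCx\|$ by a multiple of $\|x\|$ that does not depend on $K$.
\end{IEEEproof}

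The value $\gamma^\star$ need not be known. Every level at which (\ref{lmi}) is infeasible is a lower bound on $\gamma^\star$. For a sequential team, bisection on $[0,\|Q_{ww}\|+1]$ that keeps the upper endpoint feasible therefore finds a feasible $\gamma\le\gamma^\star+\epsilon$ after $O(\log((\|Q_{ww}\|+1)/\epsilon))$ LMIs. For $\gamma\le\beta$, the LMI is equivalent to $J(K)\le\gamma$.

\section{Sharpness of the Bound}

\subsection{Relay chains}

Both lower bounds use the following component. Fix $h\ge1$ and $a>1$, and put $A_h=\sum_{l=1}^ha^{2l}$. A \emph{chain} has an input $z$ and a target $\zeta$. The input lies in a Euclidean space $\mathcal Z$ and is a nonzero linear function of the decisions in layer $0$. The target is a scalar linear function of $w$. The chain consists of $h$ players. Player $l$ chooses $(b_l,g_l)\in\mathcal Z\times\mathbb{R}$ and measures
$$
t_l+v_l,\qquad\text{where } t_l=a^l(z-b_1-\dots-b_{l-1}).
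$$
The cost of the chain is
$$
\ell=\sum_{l=1}^h\|t_l\|^2+a^{2h+2}\Big(\zeta-\sum_{l=1}^hg_l\Big)^2 .
$$
The \emph{relay rule} $b_l=a^{-l}(t_l+v_l)$ gives
\begin{equation}\label{relay}
t_1=az,\qquad t_{l+1}=-av_l,\qquad \sum_{l=1}^hb_l=z+a^{-h}v_h .
\end{equation}
Each link thus carries the amplified noise of the previous one, as in the feedback code of Schalkwijk and Kailath \cite{sk}.

Our teams consist of players in layer $0$ and several chains. We say that a player \emph{reads} $Gw$ if its measurement includes a block $\Lambda Gw+v'$. Here $v'$ is noise private to that player, and $\Lambda\ge1$ is a large gain. Players in layer $0$ have no other measurements. In this section, $v$ denotes the chain noises and $v'$ the reading noises. The total cost is
$$
L=\sum_{\text{chains}}\ell+\eta\|u\|^2,\qquad\eta>0 .
$$
Such a team has $F=I$, $Q_{uu}\succ0$ and depth $h$. Since $\|Du\|^2$ is the sum of all the $\|t_l\|^2$, it also has $\bar\gamma\ge1$. When we write a decision as a function of a quantity $Gw$ that is read, the player applies that function to $Gw+v'/\Lambda$.

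\subsection{Nonlinear decisions}

\begin{thm}\label{sharp}
Let $h\ge1$ and $\kappa>1$. Over all teams with $F=I$, depth $h$ and $0<\gamma^\star\le\kappa\bar\gamma$,
$$
\sup\ \gl/\gamma^\star=\kappa^h .
$$
The nonlinear decisions that approach this ratio can be chosen continuous and positively homogeneous.
\end{thm}

In the construction, one sender broadcasts to many receivers, each of which knows all of $w$ except one component. This resembles index coding, where nonlinear codes are known to help over finite alphabets \cite{ls}. The nonlinear sender transmits a normalized tensor power of $w$. The estimate showing that no linear map can imitate it uses the symmetric subspace calculation familiar from bounds on quantum cloning \cite{werner}. The slowly varying cutoff in the receivers was suggested by the logarithmic maps of Kalton and Peck \cite{kp}.

\begin{IEEEproof}
Theorem~\ref{upper} shows that the supremum is at most $\kappa^h$. For the converse, fix $1<a^2<\kappa$ and $0<\epsilon<\kappa-a^2$. We construct a team of the above type with
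\begin{equation}\label{goal}
\gl\ge a^{2h+2},\qquad\gamma^\star\le a^2+\epsilon .
\end{equation}
Then $\gamma^\star\le\kappa\bar\gamma$, and $\gamma^\star>0$ by (\ref{main}). Letting $\epsilon\to0$ and $a^2\to\kappa$ proves the theorem.

\emph{The team.} Take an integer $k\ge3A_ha^{2h}$, so that $k\geq 3$. Let
$$
n=k^2,\qquad w\in\mathbb{R}^n,\qquad \Theta=\{\pm n^{-1/2}\}^n,\qquad \sigma^2=n2^{-n}\le1 .
$$
The second and fourth moments of independent signs give
\begin{equation}\label{moments}
\sigma^2\sum_{\theta\in\Theta}\theta\theta^T=I,\qquad
\sigma^2\sum_{\theta\in\Theta}(\theta^Tw)^4\le\frac3n\|w\|^4 .
\end{equation}
Layer $0$ is a single sender, who reads $w$ and chooses $T\in\Sym^k$. There is one chain for each $\theta\in\Theta$, with input and target
$$
z_\theta=\sigma T[\theta]\in\Sym^{k-1},\qquad\zeta_\theta=\sigma\theta^Tw .
$$
All players of this chain read $c_\theta=w-\theta\theta^Tw$. By (\ref{moments}), $\sum_\theta\|z_\theta\|^2=\|T\|^2$ and $\sum_\theta\zeta_\theta^2=\|w\|^2$.

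\emph{Linear decisions.} Fix $K\in\mathbb{K}$ and set $v'=0$. Then $T=\mathcal Tw$ for a linear map $\mathcal T$. Put
$$
M_{ij}=(\mathcal T\mathbf 1_i)[\mathbf 1_j],\qquad
\tau^2=\sum_i\|\mathcal T\mathbf 1_i\|^2=\sum_{i,j}\|M_{ij}\|^2 .
$$
Let $\Pi$ be the orthogonal projection onto $\Sym^k$. For $S\in\Sym^{k-1}$, the tensor $\Pi(\mathbf 1_i\otimes S)$ is the average over the $k$ possible positions of the factor $\mathbf 1_i$. Hence
$$
\sum_{i=1}^n\|\Pi(\mathbf 1_i\otimes S)\|^2
=\sum_{i=1}^n\frac{\|S\|^2+(k-1)\|S[\mathbf 1_i]\|^2}{k}
=\frac{n+k-1}{k}\|S\|^2 .
$$
Since $\langle\sum_iM_{ii},S\rangle=\sum_i\langle\mathcal T\mathbf 1_i,\Pi(\mathbf 1_i\otimes S)\rangle$, the Cauchy--Schwarz inequality gives $\|\sum_iM_{ii}\|^2\le\tau^2(n+k-1)/k$. Averaging over the signs of $\theta$, we obtain
\begin{equation}\label{clone}
\begin{aligned}
\sigma^2\sum_\theta\|(\mathcal T\theta)[\theta]\|^2
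&=\frac1n\Big\|\sum_iM_{ii}\Big\|^2+\frac1n\sum_{i<j}\|M_{ij}+M_{ji}\|^2\\
&\le\Big(\frac1k+\frac3n\Big)\tau^2\le\frac{3\tau^2}{k}.
\end{aligned}
\end{equation}

Let $w$ be standard Gaussian. We have $z_\theta=\sigma(\mathcal Tc_\theta)[\theta]+\zeta_\theta(\mathcal T\theta)[\theta]$. Nature cancels the second term by choosing
$$
v_{\theta,l}=-a^l\zeta_\theta\,(\mathcal T\theta)[\theta].
$$
By induction on $l$, all measurements and decisions in chain $\theta$ are then linear functions of $c_\theta$, which is independent of $\zeta_\theta$. Keeping only the first signal and the estimation error of each chain gives
$$
\E L\ge a^2\tau^2+a^{2h+2}n .
$$
On the other hand, (\ref{clone}) and the choice of $k$ give
$$
\E(\|w\|^2+\|v\|^2)\le n+3A_h\tau^2/k\le n+a^{-2h}\tau^2 .
$$
So $J(K)\ge a^{2h+2}$, whatever the values of $\Lambda$ and $\eta$.

\emph{Nonlinear decisions.} The sender plays $T=w^{\otimes k}/\|w\|^{k-1}$, with $T=0$ at $w=0$. Fix $\omega\in(0,1)$. Omitting the index $\theta$, player $l$ of a chain uses the relay rule for $b_l$ and plays
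$$
g_l=\chi_l\langle\phi,b_l\rangle,\qquad
\phi=\Big(\frac{c}{\|c\|}\Big)^{\otimes(k-1)},\qquad
\chi_l=\Big(\frac{\|c\|}{B_l}\Big)^{\omega},\qquad B_l=\max\{\|c\|,\|b_l\|\},
$$
with $g_l=0$ if $c=0$. These decisions are positively homogeneous. They are also continuous, since $|g_l|\le\|c\|^\omega\|b_l\|^{1-\omega}$.

First let $v'=0$, and put $d^2=\|w\|^2+\|v\|^2$. By continuity, we may assume that every $c_\theta$ is nonzero. With $\rho_\theta=(\theta^Tw)^2/\|w\|^2$, we have
$$
\langle\phi_\theta,z_\theta\rangle=\zeta_\theta\big(\|c_\theta\|/\|w\|\big)^{k-1}=\zeta_\theta(1-\rho_\theta)^{(k-1)/2}.
$$
In particular, $|\langle\phi_\theta,z_\theta\rangle|\le\|c_\theta\|$. The number $1-(1-\rho_\theta)^{(k-1)/2}$ lies in $[0,1]$ and is at most $k\rho_\theta$. So (\ref{moments}) gives
\begin{equation}\label{bias}
\sum_\theta\big(\zeta_\theta-\langle\phi_\theta,z_\theta\rangle\big)^2\le k\sum_\theta\rho_\theta\zeta_\theta^2\le\frac3k\|w\|^2 .
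\end{equation}

Consider one chain, and let $B=\max_lB_l$ and $\chi=(\|c\|/B)^\omega\le 1$. We have $\|z\|\le\|w\|$, $b_1=z+v_1/a$, and $b_l=a^{-l}(v_l-av_{l-1})$ for $l\ge2$. Hence $B\le2d$. For $0<r\le B$,
$$
r\big(1-(r/B)^\omega\big)\le\omega r\log(B/r)\le\omega B .
$$
Taking $r=B_l$ and $r=\|c\|$ gives $|\chi_l-\chi|\,\|b_l\|\le\omega B$ and $(1-\chi)|\langle\phi,z\rangle|\le\omega B$. By (\ref{relay}),
$$
\sum_lg_l=\chi\langle\phi,z+a^{-h}v_h\rangle+\sum_l(\chi_l-\chi)\langle\phi,b_l\rangle ,
$$
and therefore
$$
\Big|\zeta-\sum_lg_l\Big|\le a^{-h}\|v_h\|+|\zeta-\langle\phi,z\rangle|+2(h+1)\omega d .
$$
Put $\xi=a^h\big(\sqrt{3/k}+2^{n/2+1}(h+1)\omega\big)$ and $V^2=\sum_\theta\|v_{\theta,h}\|^2$. By (\ref{relay}), the signals $t_{\theta,l}$ have total energy $a^2(d^2-V^2)$. The triangle inequality over the $2^n$ chains and (\ref{bias}) now give
$$
\sum_\theta\ell_\theta\le a^2(d^2-V^2)+a^2(V+\xi d)^2\le a^2(1+\xi)^2d^2 .
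$$
Choose $k$ large and then $\omega$ small, so that $a^2(1+\xi)^2\le a^2+\epsilon/2$.

Finally, allow $v'\ne0$. The quantities $u$ and $\sum_\theta\ell_\theta$ are fixed continuous functions of $(w,v,v'/\Lambda)$, positively homogeneous of degrees one and two. By uniform continuity on the unit ball, we can take $\Lambda$ large and $\eta$ small so that $L\le a^2+\epsilon$ whenever $\|w\|^2+\|v\|^2+\|v'\|^2=1$. This proves (\ref{goal}).
\end{IEEEproof}

\subsection{Computational complexity}

One might hope that a better algorithm could come closer to $\gl$ than the factor $\kappa^h$. The next result rules this out unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{hard}
Fix $h\ge1$ and rational numbers $\kappa>1$ and $1\le r<\kappa^h$. For teams with rational data, $F=I$, depth $h$ and $\bar\gamma\ge1$, it is NP-hard to distinguish
$$
\gl\le\kappa\qquad\text{from}\qquad\gamma^\star>r\kappa .
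$$
Consequently, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds $K\in\mathbb{K}$ with $J(K)\le r\gl$ for all teams of depth $h$ with $\gl\le\kappa\bar\gamma$.
\end{thm}

\begin{IEEEproof}
A coloring of a hypergraph is proper if no edge is monochromatic. Dinur, Regev and Smyth \cite{drs} proved that, for every constant $c\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs with a proper 2-coloring from those with no proper $c$-coloring.

Choose a rational $a>1$ and a number $\gamma_1$ with $a^2<\kappa$ and $r\kappa<\gamma_1<a^{2h+2}$. Define the constants
$$
\delta=\sqrt{(a^{2h+2}/\gamma_1-1)/A_h},\qquad c=\lceil2a^h/\delta\rceil+2 .
$$
Consider a 3-uniform hypergraph. For a real function $f$ on its vertices and an edge $e$, let $\Delta_e(f)\in\mathbb{R}^6$ have the entries $(f_i-f_j)/2$, indexed by the ordered pairs of distinct vertices of $e$. With $d_e=\max_{i\in e}f_i-\min_{i\in e}f_i$, we have
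\begin{equation}\label{spread}
d_e/2\le\|\Delta_e(f)\|\le d_e ,
\end{equation}
with equality on the right if $f$ takes only two values.

Let $w$ have one coordinate $w_e$ for each edge. Layer $0$ has one player for each vertex and one for each edge. Vertex player $i$ reads $\sum_{e\ni i}w_e$ and chooses $u_i\in\mathbb{R}$. Edge player $e$ reads $(w_{e'})_{e'\ne e}$ and chooses $u_e\in\mathbb{R}^6$. Each edge also has a chain, whose players read nothing, with
$$
z_e=\Delta_e\big((u_i)_i\big)-u_e,\qquad\zeta_e=w_e .
$$

Suppose that $f$ is a proper coloring with values in $\{0,1\}$, so that each $\phi_e=\Delta_e(f)$ is a unit vector. Take
$$
u_i=f_i\sum_{e\ni i}w_e,\qquad
u_e=\Delta_e\Big(\Big(f_i\sum_{e'\ni i,\ e'\ne e}w_{e'}\Big)_i\Big),
$$
and use the relay rule with $g_l=\phi_e^Tb_l$ in chain $e$. These decisions are linear. For $v'=0$ they give $z_e=w_e\phi_e$, so (\ref{relay}) yields $\sum_e\ell_e\le a^2(\|w\|^2+\|v\|^2)$.

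Consider the linear maps from $(w,v,v'/\Lambda)$ to $u$ and to the vector whose squared norm is $\sum_e\ell_e$. Their dimensions and entries are polynomially bounded in the size of the hypergraph, uniformly in $f$. So their norms are at most some polynomial $p$ in that size, and
$$
\gl\le(a+p/\Lambda)^2+\eta p^2 .
$$
We can therefore fix polynomially bounded integers $\Lambda$ and $1/\eta$, without knowing $f$, so that 2-colorability implies $\gl\le\kappa$. The team is constructed in polynomial time.

Conversely, suppose that $\gamma^\star\le r\kappa$, and take $\mu\in\mathcal{C}$ with $J(\mu)\le\gamma_1$. Zero disturbance must give $u=0$ and hence $y=0$, so $\mu(0)=0$. For each vertex $i$, put $f_i=\mu_i(\Lambda)$. Fix an edge $e$, and take $w=\mathbf 1_e$ and $v'=0$. Edge player $e$ measures zero, so $z_e=\Delta_e(f)$. The choice $v=0$ gives
$$
a^2\|z_e\|^2\le\gamma_1<a^{2h+2}.
$$
Now choose $v_{e,l}=-a^lz_e$ for all $l$, and set all other noises to zero. By induction, every player of chain $e$ measures zero and plays zero. Thus
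$$
a^{2h+2}\le\gamma_1(1+A_h\|z_e\|^2).
$$
With (\ref{spread}), these two inequalities give $\delta\le d_e\le2a^h$. The largest and smallest values of $\lfloor f_i/\delta\rfloor$ on $e$ therefore differ by at least $1$ and by less than $c$. Hence $i\mapsto\lfloor f_i/\delta\rfloor\bmod c$ is a proper $c$-coloring. This proves the first statement.

For the second, run the supposed algorithm on the constructed team for its polynomial time bound, and accept if it returns $K$ with $J(K)\le r\kappa$. By (\ref{test}), this is a semidefiniteness test on a rational matrix, which takes polynomial time. The procedure distinguishes the two cases.
\end{IEEEproof}

\section{Linear Quadratic Control with General Information Patterns}

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\qquad t=1,\dots,M,
$$
with $x(1)=w(0)$. The cost is a sum of quadratic stage costs in $(x(t),u(t))$, each at least $\rho\|u(t)\|^2$ with $\rho>0$. It is divided by the total energy of $w$ and $v$. Each $u_i(t)$ may depend on any prescribed subset of the measurements taken up to time $t$. This allows memory, forgetting and delayed sharing.

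Regard each pair $(i,t)$ as a player. The stacked measurements are $D_0u+E_0w+v$ for suitable matrices $D_0$ and $E_0$. The players observe $y=S(D_0u+E_0w+v)$, where $S$ selects and repeats rows. A repeated measurement carries the same noise, which is why a general matrix $F=S$ is needed. Assumption~\ref{range} holds, and $H=S^\dagger SD_0$ gives $\bar\gamma\ge\rho/\|D_0\|^2$. Since $h\le M-1$, Theorem~\ref{upper} yields
$$
\gl\le\gamma^\star\max\big\{1,\ \gamma^\star\|D_0\|^2/\rho\big\}^{M-1}
$$
for every such information pattern and every $\rho>0$.

The following examples show the role of the two hypotheses of Theorem~\ref{upper}.

\begin{ex}\label{channel}
A two-stage problem of Witsenhausen's type has $h=1$, whatever the dimensions and the number of players at each stage. So (\ref{main}) gives the following lower bound for all nonlinear decisions:
$$
\gamma^\star\ge\min\big\{\gl,\sqrt{\bar\gamma\,\gl}\big\}.
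$$
For instance, let $w\in\mathbb{R}^2$ be sent over a scalar channel, with
$$
y_1=w,\qquad y_2=u_1+\sigma v,\qquad L=\rho u_1^2+\|w-u_2\|^2 .
$$
A linear encoder has a nontrivial kernel, so $\gl=1$. For $\sigma>0$ we have $\bar\gamma=\rho\sigma^2$, and hence $\gamma^\star\ge\min\{1,\sigma\sqrt\rho\}$.

For $\sigma=0$, Assumption~\ref{range} fails, and the familiar device of packing two real numbers into one applies (see \cite{yz} for a stochastic instance). Let $\mu_1(0)=0$, and let $\mu_1$ map each annulus $2^j\le\|w\|<2^{j+1}$, $j\in\mathbb{Z}$, injectively into $[\epsilon2^{j-1},\epsilon2^j)$. If $\mu_2$ inverts $\mu_1$, then $J(\mu)\le\rho\epsilon^2$. Thus $\gamma^\star=0$ and $\gl=1$, however large the weight $\rho$ is.
\end{ex}

\begin{ex}
The statement in \cite{gattami} also includes the boundary case $\gamma^\star=\bar\gamma$. Theorem~\ref{upper} confirms this case for sequential teams, but it can fail when there is a cycle. Take one player, with
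$$
y=(u+v_1,\ 3w+v_2),\qquad L=u^2+4w^2,
$$
so that $\bar\gamma=1$. A linear decision of finite cost is well posed, and the disturbance $w=1$, $v=0$ shows that $\gl=4$. For $\mu(y)=\lambda\|y\|$ with $\lambda>1$, every solution of (\ref{loop}) satisfies
$$
\|(w,v)\|\ge\sqrt{u^2+10w^2}-|u|/\lambda\ge(1-1/\lambda)\sqrt{L}.
$$
Hence $\gamma^\star\le1$, and Theorem~\ref{upper} forces $\gamma^\star=\bar\gamma=1$. This decision leaves the loop without a solution for some disturbances, which the formulation of \cite{gattami} as a supremum over $(y,w)$ permits. This cannot happen in the sequential teams of Theorems~\ref{sharp} and~\ref{hard}.
\end{ex}

\section{Conclusions}

For deterministic linear quadratic teams of depth $h$ with $\gamma^\star\le\kappa\bar\gamma$ and $\kappa\ge1$, the worst-case price of linear decisions is exactly $\kappa^h$. A linear matrix inequality approaches this guarantee, and improving on it is NP-hard when $\kappa>1$.

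The lower bounds concern the whole class of such teams, and they use many players and large dimensions. The exact price for a fixed number of players, in particular for two, remains open.

\end{document}
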